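# Termination of the Replica Solution at an Extensive Negative Replica Number in the Discrete Random Energy Model of Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moments of order $n=-\nu N$ are studied for the discrete random energy model whose $2^N$ energies come from a random linear code of length $\alpha N$, $\alpha>1$. For independent energies, the solution found at $n\to+0$ remains correct for every $\nu>0$. We prove that for linear codes it is correct up to a positive finite value of $\nu$ and fails beyond it. If $\alpha\ge3$, or if the inverse temperature is at most $\log5$, we determine this value and the leading exponent of the moment for every $\nu$, and the transition is of first order. An example shows that some restriction of this kind is necessary. For rates below $1/3$ and an explicit range of radii, we also obtain the exact exponent of the number of linear codes whose covering radius exceeds the sphere-covering bound.

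## 1. Introduction

The replica method infers the free energy of a disordered system from the moments $\langle Z^n\rangle$ of its partition function. Random energy models [1, 2] are its usual testing ground, because their non-integer moments can be found by other means [3]. They also describe error-correcting codes with independently drawn codewords [4].

For the discrete random energy model (DREM), Ogure and Kabashima [5] derived an expression for the moment at finite size $N$ and $\mathrm{Re}\,n>0$. They determined its limit on $0<n<1$ and traced replica symmetry breaking to the doubly exponential lower tail of $\log Z$. Later work treated the canonical model, the zeros in $n$ and the effects of discreteness [6, 7]. With such a tail, the solution found at small $n$ continues to hold for all negative $n$ of order $N$.

Appendix A of Ref. [5] cautions that the energies of linear codes are correlated. The purpose of this paper is to find how far the solution extends in that case. On $0<n<1$ nothing changes. We show, however, that the lower tail becomes $e^{-\Theta(N^2)}$, so that the solution terminates at a negative replica number of order $N$. For codes of rate $1/\alpha\le1/3$ at any temperature, and for any $\alpha>1$ at inverse temperature $\beta\le\log5$, we prove that
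$$
\lim_{N\to\infty}\frac1{N^2}\log\langle Z^{-\nu N}\rangle=\max\Big\{-\nu f_0,\ \nu\Big(\frac{\alpha\beta}2-\log2\Big)-\alpha\log2\Big\}\qquad(\nu>0),\tag{1.1}
$$
where $f_0$ is the typical value of $N^{-1}\log Z$. For the other parameters we locate the end point within an explicit factor.

The lower tail asks how rarely a linear code has too few words near a given point. Blinovsky proved that almost all linear codes attain the sphere-covering bound (see Theorem 12.3.5 of Ref. [8]). The uniformity of linear hashing was studied by Alon et al. [9] and by Dhar and Dvir [10], whose failure probability at a fixed rate gap is exponential in $N$. Doron et al. [11] recently studied the number of codewords in all Hamming balls simultaneously. High positive moments of the weight distribution are also known [12, 13], and deviations of speed $N^2$ have been discussed for spin glasses [14]. To our knowledge, the exponent at speed $N^2$ has not been determined before for either the lower tail or the covering radius of random linear codes.

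The lower bound in Eq. (1.1) comes from a simple example, in which coordinates of the code are identically zero. The work lies in excluding every other degeneracy. For this we combine the incompressibility method [15] with the polynomial Freiman–Ruzsa theorem [16]. Our use of that theorem follows the arguments for approximate duality [17], and the removal of overweight subspaces is modelled on density-restoring arguments in communication complexity [18].

Section 2 introduces the model and recalls the known solutions. Section 3 proves a general counting estimate and takes the thermodynamic limit. Section 4 discusses the samples that cause the transition and shows that Eq. (1.1) cannot hold for all parameters. Section 5 gives a summary. The covering radius is treated in Appendix A.

## 2. Replica solutions in the DREM of linear codes (LDREM)

Fix $\alpha>1$ and $\beta>0$, and put $M=\lfloor\alpha N\rfloor$. A sample consists of $M$ independent rows $z_i=(g_i,r_i)$, each uniform in $\mathbb F_2^N\times\mathbb F_2$. The $g_i$ form a generator matrix $G$, and the $r_i$ form a received word $r$. For a state $s\in\mathbb F_2^N$ define
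$$
\sigma_i(s)=(-1)^{g_i\cdot s+r_i},\qquad E(s)=-\frac12\sum_{i=1}^M\sigma_i(s),\qquad Z=\sum_se^{-\beta E(s)}.\tag{2.1}
$$
Thus $E(s)+M/2$ is the Hamming distance from $Gs$ to $r$. We call this model LDREM and write $X=N^{-1}\log Z$. Its energies have the binomial law of DREM and are pairwise independent. In DREM all $2^N$ of them are independent.

We use the function
$$
\lambda(\theta)=\frac{1+\theta}2\log_2(1+\theta)+\frac{1-\theta}2\log_2(1-\theta)=\frac1{\log2}\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}.\tag{2.2}
$$
For $a\ge0$, let $\theta_c(a)$ be the largest $\theta\in[0,1]$ with $a\lambda(\theta)\le1$, and let $\theta_*(a)=\min\{\tanh(\beta/2),\theta_c(a)\}$. Differentiation in $m$ gives
$$
\phi(a):=\min_{0<m\le1}\frac{\log2+a\log\cosh(m\beta/2)}m=\big(1-a\lambda(\theta_*(a))\big)\log2+\frac{a\beta}2\theta_*(a).\tag{2.3}
$$
The function $\phi$ is continuous, concave and increasing. Hence
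$$
f_w=\phi(\alpha-w)-\frac{\beta w}2\qquad(0\le w\le\alpha)\tag{2.4}
$$
is continuous, concave and strictly decreasing in $w$. Every sample satisfies $X\ge f_\alpha=\log2-\alpha\beta/2$.

Define $\beta_c$ by $\tanh(\beta_c/2)=\theta_c(\alpha)$. According to Ref. [5], the limit of $N^{-1}\log\langle Z^n\rangle$ on $0<n<1$ consists of two replica symmetric branches and one with one-step replica symmetry breaking.

- **RS1.** For $\beta\le\beta_c$ it is $nf_0$, where $f_0=\log2+\alpha\log\cosh(\beta/2)$.
- **RS2.** For $\beta>\beta_c$ and $n\ge\beta_c/\beta$ it is $\log2+\alpha\log\cosh(n\beta/2)$.
- **1RSB.** For $\beta>\beta_c$ and $n\le\beta_c/\beta$ it is $nf_0$, where $f_0=(\alpha\beta/2)\tanh(\beta_c/2)$.

A standard argument carries these over to LDREM. For $0<n\le m\le1$,
$$
\langle Z^n\rangle^{1/n}\le\langle Z^m\rangle^{1/m}\le\big(2^N\cosh^M(m\beta/2)\big)^{1/m},\tag{2.5}
$$
and the best $m$ gives the upper bound. Conversely, by pairwise independence and the Paley–Zygmund inequality, a level of mean occupation $\mu$ holds at least $\max\{1,\mu/2\}$ states with probability at least $\min\{1,\mu\}/8$. The level nearest to $-(M/2)\tanh(m\beta/2)$, with the same $m$, gives the lower bound.

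Equation (2.5) and Markov's inequality also show that, for a model with at most $aN$ rows,
$$
P\big(X\le\phi(a)+O(1/N)\big)\ge1/2.\tag{2.6}
$$

The two models differ at negative $n$. In DREM, the level nearest to $-M\theta/2$ with $0\le\theta<\theta_*(\alpha)$ has a binomial occupation number of exponentially large mean. Chernoff's bound gives $P(X\le f_0-\delta)\le\exp(-e^{cN})$ for each $\delta>0$, some $c>0$ and large $N$. Together with $X\ge f_\alpha$ and Eq. (2.6), this yields
$$
\lim_{N\to\infty}N^{-2}\log\langle Z^{-\nu N}\rangle=-\nu f_0\tag{2.7}
$$
for every $\nu>0$. In LDREM, pairwise independence bounds the same tail only by $e^{-cN}$, which does not establish Eq. (2.7) for any $\nu>0$. We therefore need a different estimate.

## 3. Direct evaluation of the negative moments of LDREM

### 3.1 General estimate

For $0<\theta<1$ put
$$
\gamma=\log_2(1+\theta),\qquad\kappa(\theta)=\max\Big\{1,\frac{\theta}{(2+\theta)(1-\gamma)}\Big\}.\tag{3.1}
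$$
The function $\kappa$ is nondecreasing, and $\kappa(2/3)=1$ because $(6/5)^4>2$. Moreover, $\lambda(2/3)=\frac16\log_2(3125/729)>\frac13$ and $\tanh(\frac12\log5)=\frac23$. Consequently
$$
\kappa(\theta_*(a))=1\qquad\text{if }a\ge3\text{ or }\beta\le\log5.\tag{3.2}
$$

**Proposition.** *Let $0<\theta<1$, $0<w<\alpha$ and $\delta>0$, and assume that $\zeta:=1-(\alpha-w)\lambda(\theta)>0$. Outside an event of probability at most $2^{-wN^2/\kappa(\theta)+o(N^2)}$, at least $2^{(\zeta-\delta)N}$ states satisfy*
$$
\sum_{i=1}^M\sigma_i(s)\ge\big((\alpha-w)\theta-w-\delta\big)N.\tag{3.3}
$$

This is the count obtained when $wN$ rows equal $(0,1)$ and the rest are typical. To prove it, we measure how much randomness each row lacks and ask for a correspondingly smaller bias of $\sigma_i$. We then impose these biases block by block, showing that the surviving states never concentrate on a subspace of large codimension.

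We write $\kappa=\kappa(\theta)$ and fix a small rational $\eta>0$, depending only on $\alpha,\theta,w,\delta$. All error terms are uniform in the sample.

Let $\mathsf C(x\mid y)$ denote Kolmogorov complexity in bits. We use the following standard facts [15], for objects of length polynomial in $N$.

- Fewer than $2^{\ell+1}$ objects have $\mathsf C(x)\le\ell$.
- If $x$ belongs to a set $A$ computable from $y$ and $o(N)$ further bits, then $\mathsf C(x\mid y)\le\log_2|A|+o(N)$.
- Enlarging the condition increases complexity by at most $O(\log N)$.
- The chain rule holds: $\mathsf C(x,x'\mid y)=\mathsf C(x\mid y)+\mathsf C(x'\mid x,y)+O(\log N)$.

**Step 1: ordering the rows.** Reorder the rows so that each $z_i$ has the largest complexity given $z_{<i}=(z_1,\dots,z_{i-1})$ among those not yet chosen. This does not change the energies. Put
$$
k_i=\mathsf C(z_i\mid z_{<i}),\qquad d_i=1-\frac1N\min\{N,k_1,\dots,k_i\}.
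$$
The $d_i\in[0,1]$ are nondecreasing. For $j<i$, the choice of $z_j$ gives
$$
k_i\le\mathsf C(z_i\mid z_{<j})+O(\log N)\le k_j+O(\log N).
$$
Since also $k_i\le N+O(1)$, we have
$$
(1-d_i)N\le k_i\le(1-d_i)N+O(\log N).\tag{3.4}
$$
The permutation takes $O(N\log N)$ bits to describe. By the chain rule, the original sample has complexity at most $MN-N\sum_id_i+O(N\log N)$. Therefore
$$
P\Big(\kappa\sum_id_i>wN\Big)\le2^{-wN^2/\kappa+O(N\log N)}.
$$

We now fix any sample with $\kappa\sum_id_i\le wN$. The rest of the proof is deterministic. Adding a suitable nonnegative constant to all $\kappa d_i$ and truncating at $1$, we obtain a nondecreasing sequence with
$$
\min\{1,\kappa d_i\}\le a_i\le1,\qquad\sum_{i=1}^Ma_i=wN.\tag{3.5}
$$

**Step 2: choosing the biases.** Let $b=\lceil\sqrt N\rceil$, and let $B_j=\{(j-1)b+1,\dots,jb\}$ be the $j$th block. Let $J$ be the largest $j$ with $jb\le M$ and $a_{jb}\le1-3\eta$, or $0$ if there is none. For $1\le j\le J$ set
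$$
\theta_j=\big(\theta-(1+\theta)a_{jb}\big)_+,\qquad\lambda_j=\lambda(\theta_j),\qquad\gamma_j=\log_2(1+\theta_j),
$$
$$
u_j=a_{jb}/\kappa,\qquad y_j=u_j/(1-u_j),
$$
where $x_+=\max\{x,0\}$. Equations (3.4) and (3.5) give
$$
k_i\ge(1-u_j)N\ge3\eta N\qquad(i\in B_j).\tag{3.6}
$$

These choices satisfy
$$
\gamma_j\le\gamma(1-u_j),\qquad\lambda_j\Big(1+\frac{y_j}{1-\gamma}\Big)\le(1-a_{jb})\lambda(\theta).\tag{3.7}
$$
Both inequalities are trivial if $\theta_j=0$. Otherwise write $a=a_{jb}$. Since $1+\theta_j=(1+\theta)(1-a)$, we have $\gamma_j\le\gamma-a\le\gamma(1-u_j)$.

For the second inequality put $v=a/(1-a)$. Then $\theta_j=\theta(1-a)(1-v/\theta)$, so that $v<\theta$, and the series (2.2) gives
$$
\lambda_j\le(1-a)^2(1-v/\theta)^2\lambda(\theta).
$$
From $y_j\le v/\kappa$ and Eq. (3.1),
$$
1+\frac{y_j}{1-\gamma}\le1+v+\frac{2v}\theta\le\frac{1+2v/\theta}{1-a}.
$$
Multiplying these bounds and using $(1-x)^2(1+2x)\le1$ on $[0,1]$ proves Eq. (3.7).

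Define $\Lambda_j=b\sum_{l\le j}\lambda_l$ and $\Lambda_j'=b\sum_{l\le j}\lambda_ly_l$. As the $a_i$ are nondecreasing, Eq. (3.7) implies
$$
\Lambda_j+\frac{\Lambda_j'}{1-\gamma}\le\lambda(\theta)\sum_{i=1}^M(1-a_i)\le(1-\zeta)N\qquad(j\le J).\tag{3.8}
$$

**Step 3: the surviving states.** Put
$$
T_j=\Big\{s:\sum_{i\in B_j}\sigma_i(s)\ge\theta_jb\Big\},\qquad S_0=\mathbb F_2^N,\qquad S_j=S_{j-1}\cap T_j.
$$
The list of thresholds $\lceil\theta_jb\rceil$ takes $O(\sqrt N\log N)$ bits. Thus $S_j$ is computable from $z_1,\dots,z_{jb}$ and $o(N)$ further bits.

A nonempty subset $S$ of an affine subspace $F$ is called *$\varepsilon$-spread in $F$* if
$$
|S\cap F'|\le2^{-\varepsilon^3N}|S|
$$
for every affine $F'\subset F$ with $\dim F'\le\dim F-\varepsilon N$. Its *spectrum* is
$$
\mathrm{Spec}(S)=\Big\{g\in\mathbb F_2^N:\Big|\frac1{|S|}\sum_{s\in S}(-1)^{g\cdot s}\Big|\ge4^{-b}\Big\}.
$$
The following lemma is proved in Appendix B.

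**Lemma.** *Fix $0<\varepsilon<1$. For all large $N$, if $S$ is $\varepsilon$-spread in an affine subspace of codimension $q$, then $|\mathrm{Spec}(S)|\le2^{q+2\varepsilon N}$.*

We prove two statements for $0\le j\le J$ by induction.

- $(\mathrm a_j)$ $\ \log_2|S_j|\ge N-\Lambda_j-j\log_2N$.
- $(\mathrm b_j)$ $\ S_j$ is $\eta$-spread in $\mathbb F_2^N$.

Both hold for $j=0$. Assume that they hold for $j-1$.

Suppose that the sum of a nonempty collection of the $g_i$, $i\in B_j$, lies in $\mathrm{Spec}(S_{j-1})$. If $i$ is the largest index in the collection, then
$$
g_i\in\mathrm{Spec}(S_{j-1})+\mathrm{span}\{g_{i'}:i'\in B_j,\ i'<i\}.
$$
This set has at most $2^{2\eta N+b}$ elements by the Lemma, and it is computable from $z_{<i}$ and $o(N)$ bits. Hence $k_i\le2\eta N+o(N)$, contrary to Eq. (3.6).

It follows that, for $s$ uniform in $S_{j-1}$, every nontrivial Fourier coefficient of the pattern $(\sigma_i(s))_{i\in B_j}$ has modulus below $4^{-b}$. By Fourier inversion, each pattern has probability at least $2^{-b-1}$. The number of patterns allowed by $T_j$ is at least
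$$
\binom b{\lceil(1+\theta_j)b/2\rceil}\ge\frac{2^{b-b\lambda_j-O(1)}}{b+1}.
$$
Thus $|S_j|\ge2^{-b\lambda_j}|S_{j-1}|/N$ for large $N$, which proves $(\mathrm a_j)$.

**Step 4: excluding concentration on a subspace.** Suppose that $(\mathrm b_j)$ fails. Put $\varepsilon=\eta^2$, and choose an affine subspace $F$ that maximizes
$$
\log_2|S_j\cap F|+2\varepsilon\,\mathrm{codim}\,F.
$$
Write $q=\mathrm{codim}\,F$ and $t=N-q$. A subspace violating $(\mathrm b_j)$ has value at least $\log_2|S_j|+\eta^3N$. Therefore
$$
q\ge\eta N/2,\qquad|S_j\cap F|\ge2^{-2\varepsilon q}|S_j|.\tag{3.9}
$$
Maximality also gives, for affine $F'\subset F$ with $\dim F'\le t-\varepsilon N$,
$$
|S_j\cap F'|\le2^{-2\varepsilon^2N}|S_j\cap F|.\tag{3.10}
$$

We repeat the selection inside $F$, keeping the sets spread. Start from $R_0=F$, which is $\varepsilon$-spread in $F$. For $l=1,\dots,j$, take $R_{l-1}\cap T_l$. As long as the current set is nonempty and not $\varepsilon$-spread in $F$, delete from it the lexicographically first affine subspace that violates the definition. Call the result $R_l$. It is computable from $F$, the rows $z_1,\dots,z_{lb}$ and $o(N)$ bits.

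Each deletion multiplies the size by at most $1-2^{-\varepsilon^3N}$. There are therefore at most $N2^{\varepsilon^3N}+1$ deletions altogether. By Eq. (3.10), they remove at most half of $S_j\cap F$ when $N$ is large. The intersections with the $T_l$ remove none of it. Hence every $R_l$ is nonempty and $\varepsilon$-spread in $F$, and $(\mathrm a_j)$ with Eq. (3.9) gives
$$
t\ge\log_2|R_j|\ge N-\Lambda_j-2\varepsilon q-o(N).\tag{3.11}
$$

Call a row $i\in B_l$ *predictable* if
$$
g_i\in\mathrm{Spec}(R_{l-1})+\mathrm{span}\{g_{i'}:i'\in B_l,\ i'<i\},
$$
and let $p_l$ be the number of such rows in $B_l$. We bound these numbers from both sides.

*Many rows must be predictable.* No nonempty sum of unpredictable $g_i$ from $B_l$ lies in $\mathrm{Spec}(R_{l-1})$, as one sees from its largest index. Expanding the product of $1+\theta_l\sigma_i(s)$ over the unpredictable rows, we find that its average on $R_{l-1}$ is at most $1+2^b4^{-b}\le2$. Each predictable row has $1+\theta_l\sigma_i(s)\le2^{\gamma_l}$. On $T_l$, the product over the whole block is at least $2^{b\lambda_l}$. Markov's inequality therefore gives
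$$
|R_l|\le2^{1+\gamma_lp_l-b\lambda_l}|R_{l-1}|.
$$
Since $R_l\subset R_{l-1}$, this remains true when $\gamma_lp_l$ is replaced by
$$
I_l=\min\{\gamma_lp_l,\ b\lambda_l\}.
$$
Thus $\log_2|R_j|\le t-\Lambda_j+\sum_{l\le j}I_l+j$. Comparison with Eq. (3.11) yields
$$
\sum_{l\le j}I_l\ge(1-2\varepsilon)q-o(N).\tag{3.12}
$$

*Few rows can be predictable.* Put $k_i'=\mathsf C(z_i\mid z_{<i},F)$. Equations for $F$ in reduced echelon form take $qt+O(N)$ bits. By the chain rule,
$$
\sum_{i=1}^M(k_i-k_i')\le\mathsf C(F)+O(N\log N)\le qt+o(N^2).
$$
Every term on the left is at least $-O(\log N)$. For a predictable row $i\in B_l$, the Lemma gives $k_i'\le q+2\varepsilon N+o(N)$. With Eq. (3.6), these two facts show that
$$
k_i-k_i'\ge(t-u_lN)_+-2\varepsilon N-o(N).
$$
Consequently
$$
\sum_{l\le j}p_l(t-u_lN)_+\le qt+2\alpha\varepsilon N^2+o(N^2).\tag{3.13}
$$

*The two bounds are incompatible.* We have the identity $t-u_lN=(1-u_l)(t-y_lq)$, and Eq. (3.7) gives $I_l\le\gamma(1-u_l)p_l$. Hence
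$$
\gamma p_l(t-u_lN)_+\ge I_l(t-y_lq)\ge I_lt-b\lambda_ly_lq.
$$
Summing over $l$ and using Eqs. (3.12) and (3.13), we obtain
$$
(1-2\varepsilon)qt-q\Lambda_j'\le\gamma qt+2\alpha\varepsilon N^2+o(N^2).
$$
Divide by $q\ge\eta N/2$ and recall that $\varepsilon=\eta^2$. This gives
$$
t\le\frac{\Lambda_j'}{1-\gamma}+O(\eta N)+o(N),
$$
where the implied constant depends only on $\alpha$ and $\theta$. Equations (3.11) and (3.8) now imply
$$
N\le(1-\zeta)N+O(\eta N)+o(N).
$$
This is false for small $\eta$ and large $N$. Statement $(\mathrm b_j)$ follows, and the induction is complete.

**Step 5: counting.** By $(\mathrm a_J)$ and Eq. (3.8), $|S_J|\ge2^{\zeta N-o(N)}$. Let $s\in S_J$. Monotonicity gives $b\sum_{j\le J}a_{jb}\le\sum_{i\le Jb}a_i+b$, so that
$$
\sum_{i\le Jb}\sigma_i(s)\ge\sum_{i\le Jb}\big(\theta-(1+\theta)a_i\big)-2b.
$$
All but at most $b$ of the remaining rows have $a_i>1-3\eta$, and for these $\sigma_i(s)\ge-1\ge\theta-(1+\theta)a_i-6\eta$. Therefore
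$$
\sum_{i=1}^M\sigma_i(s)\ge M\theta-(1+\theta)wN-6\eta M-4b.
$$
Taking $6\alpha\eta<\delta$ proves the Proposition. ∎

### 3.2 Thermodynamic limit

We first obtain the lower tail.

**Theorem 1.** *Let $\alpha>1$, $\beta>0$ and $0<w<\alpha$, and put $\kappa_w=\kappa(\theta_*(\alpha-w))$. Then*
$$
2^{-wN^2-o(N^2)}\le P(X\le f_w)\le2^{-wN^2/\kappa_w+o(N^2)}.\tag{3.14}
$$
*If $\alpha-w\ge3$ or $\beta\le\log5$, the two exponents agree.*

*Proof.* For the upper bound take $0<w'<w$. Apply the Proposition with $w'$, with $\theta$ slightly below $\theta_*(\alpha-w')$, and with $\delta$ small. By Eq. (2.3), the states counted there give a lower bound on $X$ as close as we wish to $f_{w'}$, which exceeds $f_w$. Since $\theta<\theta_*(\alpha-w')\le\theta_*(\alpha-w)$, we have $\kappa(\theta)\le\kappa_w$. Let $w'\uparrow w$.

For the lower bound take $w<w'<\alpha$, and require $z_i=(0,1)$ for the first $\lceil w'N\rceil$ rows. This has probability $2^{-w'N^2-O(N)}$. Each such row multiplies $Z$ by $e^{-\beta/2}$. By Eq. (2.6) for the other rows, $X\le f_{w'}+o(1)<f_w$ with conditional probability at least $1/2$. Let $w'\downarrow w$. The last assertion follows from Eq. (3.2). ∎

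We next turn to the moments. Define
$$
\nu_c=\frac{\alpha\log2}{f_0-f_\alpha},\qquad\kappa_0=\kappa(\theta_*(\alpha)).\tag{3.15}
$$

**Theorem 2.** *Let $\alpha>1$, $\beta>0$ and $\nu>0$. Every limit point of $N^{-2}\log\langle Z^{-\nu N}\rangle$ lies between*
$$
\max\{-\nu f_0,\,-\nu f_\alpha-\alpha\log2\}\quad\text{and}\quad\max\Big\{-\nu f_0,\,-\nu f_\alpha-\frac{\alpha\log2}{\kappa_0}\Big\}.\tag{3.16}
$$
*Thus Eq. (2.7) holds in LDREM for $\nu\le\nu_c/\kappa_0$ and fails for $\nu>\nu_c$. If $\alpha\ge3$ or $\beta\le\log5$, then $\kappa_0=1$ and Eq. (1.1) holds.*

*Proof.* The first lower bound, $-\nu f_0$, follows from Eq. (2.6). The second comes from the sample in which all rows equal $(0,1)$. It has probability $2^{-M(N+1)}$ and $X=f_\alpha+o(1)$.

For the upper bound, use the Proposition with $\theta=\theta_*(\alpha)$, which is admissible for every $0<w<\alpha$. Up to $O(\delta)$, it bounds $X$ from below by
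$$
\big(1-(\alpha-w)\lambda(\theta)\big)\log2+\frac\beta2\big((\alpha-w)\theta-w\big)=f_0-\frac{w\log2}{\nu_c}.
$$
The equality holds because both sides are affine in $w$ and agree at $w=0$ and $w=\alpha$. Hence
$$
P(X\le x)\le\exp\Big[-\frac{\nu_c}{\kappa_0}(f_0-x)N^2+o(N^2)\Big]\qquad(f_\alpha\le x\le f_0).
$$
Now $Z^{-\nu N}=e^{-\nu N^2X}$, and samples with $X>f_0$ contribute at most $e^{-\nu N^2f_0}$ to its mean. Divide $[f_\alpha,f_0]$ into finitely many intervals, and let their length tend to zero after $N\to\infty$. The upper limit is then at most
$$
\max_{f_\alpha\le x\le f_0}\Big\{-\nu x-\frac{\nu_c}{\kappa_0}(f_0-x)\Big\}.
$$
The maximum is attained at an end point, which gives Eq. (3.16). ∎

The quantity $n^{-1}\log\langle Z^n\rangle$ is nondecreasing in $n$, and by Eq. (2.5) it is at most $Nf_0$ for $n<0$. The values of $\nu$ satisfying Eq. (2.7) therefore form an interval. For the same reason, $(nN)^{-1}\log\langle Z^n\rangle\to f_0$ uniformly for $-\nu_cN/\kappa_0\le n<0$.

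When $\kappa_0=1$, the limit has a kink at $\nu_c$, so the transition is of first order. Its position depends on the phase.

- **(A) $\beta\le\beta_c$.** RS1 terminates at
$$
\nu_c=\frac{\log2}{\log[(1+e^\beta)/2]}.
$$
- **(B) $\beta>\beta_c$.** 1RSB, which begins at $n=\beta_c/\beta$, terminates at
$$
\nu_c=\frac{\alpha\log2}{(\alpha\beta/2)\big(1+\tanh(\beta_c/2)\big)-\log2}.
$$

## 4. Origin of the transition: Degenerate generator matrices

To lower $X$ in DREM, exponentially many independent states must avoid the low levels. In LDREM, a single row $(0,1)$ raises the energy of every state at once, and it has probability $2^{-N-1}$. Theorem 1 says that, when $\kappa_w=1$, no mechanism is cheaper at order $N^2$ than accumulating such rows.

The rate function is not in general the Legendre transform of the moments. Let $\alpha>3$ and $\beta>\beta_c$. The minimizer in Eq. (2.3) varies with $a$ near $\alpha$, so the concave function $f_w$ is not affine and lies strictly above its chord. For $0<w\le\alpha-3$, the true rate therefore satisfies
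$$
w\log2>\nu_c(f_0-f_w).
$$
The right-hand side is what the Legendre transform of Eq. (1.1) gives. The inversion used at speed $N$ in §4 of Ref. [5] would thus underestimate the rate at speed $N^2$.

At high rates another mechanism takes over, namely loss of rank. Let $\beta>\beta_c$ and $0<\tau<1$, and consider the first $\lceil(1-\tau)N\rceil$ columns of $G$. They are linearly independent with probability $1-o(1)$. By the argument of Eqs. (2.5) and (2.6) with $m=\beta_c/\beta$, their partition function $Z'$ satisfies
$$
N^{-1}\log Z'\le f_0-\tau\frac\beta{\beta_c}\log2+o(1)
$$
with probability at least $1/2$. Given both events, all other columns lie in their span with probability $2^{-\tau(\alpha-1+\tau)N^2+O(N)}$, and then $Z=2^{\tau N+O(1)}Z'$. Hence
$$
\liminf_{N\to\infty}\frac1{N^2}\log\langle Z^{-\nu N}\rangle\ge-\nu f_0+\tau\Big[\nu\Big(\frac\beta{\beta_c}-1\Big)-(\alpha-1+\tau)\Big]\log2.\tag{4.1}
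$$
Taking $\tau$ small, we see that Eq. (2.7) fails whenever
$$
\nu>\nu_1:=\frac{\alpha-1}{\beta/\beta_c-1}.
$$

For example, let $\alpha=1/\lambda(0.98)\approx1.088$, so that $\beta_c=\log99$, and let $\beta=3\beta_c$. Then $\nu_1\approx0.044$ is smaller than $\nu_c\approx0.053$. Equation (1.1) is therefore false for these parameters, and the hypothesis under which we proved it cannot simply be dropped.

## 5. Summary

The solutions that Ogure and Kabashima found for DREM on $0<n<1$ hold for random linear codes as well. For every $\alpha>1$ and $\beta>0$, the branch adjacent to $n=0$ extends to negative replica numbers of order $N$ and then terminates. If $\alpha\ge3$ or $\beta\le\log5$, it does so exactly at $n=-\nu_cN$, through a first-order transition. Zero rows of the generator matrix give the exact lower tail when $\alpha-w\ge3$ or $\beta\le\log5$.

For the remaining parameters, we have determined the end point only within the factor $\kappa_0$. Section 4 shows that loss of rank must enter the full answer, which remains open.

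## Appendix A. Link of LDREM to the covering radius

The covering radius of a code in $\mathbb F_2^M$ is the largest distance from a word to the code. For $0\le w<\alpha-1$ put
$$
\rho(w)=w+(\alpha-w)\frac{1-\theta_c(\alpha-w)}2.
$$
To leading order, $\rho(0)N$ is the sphere-covering bound. For $a>1$, the quantity $a\theta_c(a)=\theta_c(a)/\lambda(\theta_c(a))$ increases with $a$, by Eq. (2.2). Hence $\rho$ is continuous and strictly increasing.

**Theorem 3.** *Let $0<w<\alpha-1$. The fraction $Q$ of $N$-dimensional subspaces of $\mathbb F_2^M$ with covering radius at least $\rho(w)N$ satisfies*
$$
2^{-wN^2-o(N^2)}\le Q\le2^{-wN^2/\kappa(\theta_c(\alpha-w))+o(N^2)}.
$$
*In particular, for $0<w\le\alpha-3$ there are $2^{(\alpha-1-w)N^2+o(N^2)}$ such codes.*

*Proof.* The matrix $G$ has rank $N$ with probability $1-o(1)$, and conditionally on this its image is a uniform $N$-dimensional subspace. If the image has covering radius at least $\rho(w)N$, then $r$ is that far from it with probability at least $2^{-M}$.

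Take $0<w'<w$, $\theta$ slightly below $\theta_c(\alpha-w')$, and $\delta$ small. A state satisfying Eq. (3.3) for these parameters gives a codeword at distance less than $\rho(w)N$ from $r$. The Proposition therefore yields
$$
Q\le2^{M+1}\,2^{-w'N^2/\kappa(\theta)+o(N^2)}.
$$
Since $\theta<\theta_c(\alpha-w)$, letting $w'\uparrow w$ gives the upper bound.

For the lower bound take $w<w'<\alpha-1$. The codes that vanish on the first $\lceil w'N\rceil$ coordinates form a fraction $2^{-w'N^2+O(N)}$ of all codes. By the sphere-covering bound on the other coordinates, each has covering radius at least $\rho(w')N-o(N)>\rho(w)N$. Let $w'\downarrow w$.

The last assertion follows because $\theta_c(\alpha-w)<2/3$ in that range, and because there are $2^{N(M-N)+O(1)}$ codes in all. ∎

## Appendix B. The spectrum of a spread set

We use two published results. In both, $C$ denotes an absolute constant.

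- **Balog–Szemerédi–Gowers theorem** (see Ref. [19], §2.5). Let $K\ge2$. If $A\subset\mathbb F_2^d$ contains at least $|A|^3/K$ quadruples with $g_1+g_2=g_3+g_4$, then some $A'\subset A$ has $|A'|\ge K^{-C}|A|$ and $|A'+A'|\le K^C|A'|$.
- **Polynomial Freiman–Ruzsa theorem** (Ref. [16], Theorem 1.2). If $A'\subset\mathbb F_2^d$ and $|A'+A'|\le K|A'|$, then $A'$ is covered by at most $2K^C$ cosets of a subspace of size at most $|A'|$.

Together they show that a set $A$ with at least $2^{-o(N)}|A|^3$ such quadruples admits a subspace $H$ and a vector $h$ with
$$
|H|\le|A|,\qquad|A\cap(h+H)|\ge2^{-o(N)}|A|.\tag{B.1}
$$
The passage from Fourier coefficients to quadruples below follows Ref. [17].

*Proof of the Lemma.* Translation does not change the moduli of the Fourier coefficients, so we may assume that $F$ is linear. The coefficient
$$
\hat\mu(g)=|S|^{-1}\sum_{s\in S}(-1)^{g\cdot s}
$$
depends only on the restriction of $g$ to $F$, and each element of the dual space $F^*$ has $2^q$ extensions. Put
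$$
\xi_0=4^{-b},\qquad\xi_{l+1}=\xi_l^2/2,\qquad A_l=\{g\in F^*:|\hat\mu(g)|\ge\xi_l\}.
$$
It suffices to show that $|A_0|\le2^{2\varepsilon N}$. Suppose otherwise.

Let $L=\lfloor\frac14\log_2N\rfloor$. For $l\le L$ we have $\log_2(2/\xi_l)=2^l(2b+1)=o(N)$. The sets $A_l$ increase and have at most $2^N$ elements. Hence $|A_{l+1}|\le2^{N/L}|A_l|$ for some $l<L$. Write $A=A_l$.

By the Cauchy–Schwarz inequality,
$$
\xi_l^2|A|^2\le\Big(\frac1{|S|}\sum_{s\in S}\sum_{g\in A}\mathrm{sgn}(\hat\mu(g))(-1)^{g\cdot s}\Big)^2\le\sum_{g,g'\in A}|\hat\mu(g+g')|.
$$
Since $|\hat\mu|\le1$, at least $\xi_{l+1}|A|^2$ pairs have $g+g'\in A_{l+1}$. Applying Cauchy–Schwarz again, the number of additive quadruples in $A$ is at least
$$
\xi_{l+1}^2|A|^4/|A_{l+1}|\ge2^{-o(N)}|A|^3.
$$

Take $H$ and $h$ as in Eq. (B.1). Then $\dim H\ge2\varepsilon N-o(N)\ge\varepsilon N$, and orthogonality of characters gives
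$$
2^{-o(N)}\le\frac1{|H|}\sum_{g\in h+H}\hat\mu(g)^2=\frac1{|S|^2}\sum_{\substack{s,s'\in S\\ s+s'\in H^\perp}}(-1)^{h\cdot(s+s')}\le\max_{F'}\frac{|S\cap F'|}{|S|}.
$$
Here $F'$ runs over the cosets of $H^\perp$ in $F$. Their codimension in $F$ is at least $\varepsilon N$, so the right-hand side is at most $2^{-\varepsilon^3N}$. This is a contradiction for large $N$. ∎
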